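# The Inter-Sample Risk of Barrier Certificates for High-Dimensional Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier certificate learned from time-discretised trajectories verifies safety at the sampling instants, and continuous time is usually reached by tightening its conditions. We ask whether a random initial state can replace the tightening, and how fast one must then sample in dimension $n$. We assume bounded Lipschitz dynamics, an initial distribution that is stable under translations, and an unsafe set with a cone condition. With the horizon and the constants in these assumptions fixed, a sampling period of $n^{-O(\log(2/\eta))}$ keeps the probability of an unobserved violation below $\eta$. For a uniformly sampled cube and a constraint on one coordinate, we find a threshold in the product of the Lipschitz constant and the horizon. Below $\pi/2$, $O(\eta^{-1/2})$ sampling instants suffice in every dimension. Above $\pi/2$, if the speed bound is large enough, the worst case requires $n^{\Theta(\log(1/\eta))}$ instants, for fixed $\eta\le1/2$ and large $n$.

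## I. Introduction

When no model of a continuous-time system is available, its safety has to be verified from measurements. Barrier certificates [1] can be learned for this purpose from state pairs [2] or from whole trajectories [3]. In the second case, compression arguments [4] give probably approximately correct (PAC) guarantees with no explicit dependence on the state dimension.

Measurements are taken at finitely many instants, and a trajectory may be unsafe between two of them. Rickard, Abate and Margellos [5] exclude this by tightening the certificate condition. Their tightening is proportional to the sampling period and involves bounds on two derivatives of the certificate. Margins of a similar kind appear in sampled-data control [6] and in conformal prediction for trajectories [7].

Such a margin protects each trajectory separately. A PAC statement needs less: it is enough that few initial states produce a violation that the samples miss. We call the probability of this event the *inter-sample risk*, and ask how it depends on the sampling period, the horizon and the dimension.

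The closest work we know of is by Frey, Steiner and How [8]. For diffusions with a known model, they prove that a discretised risk converges to the continuous-time one. That result assumes that the largest constraint value along a trajectory has no atom at zero, and gives no rate. Quantitative anti-concentration is known for suprema of Gaussian processes [9] and for polynomials [10], but neither result covers a general Lipschitz flow. A change of variables costs a factor $e^{n\mathcal LT}$, where $\mathcal L$ is the Lipschitz constant and $T$ the horizon. For estimating reachable sets in Hausdorff distance, a factor of this form is unavoidable [11]. We show that it is avoidable here.

The paper has three main results.

- For half-space constraints and $\mathcal LT<\pi/2$, we give an explicit bound on the inter-sample risk. It is independent of $n$ for a uniformly sampled cube and a coordinate constraint (Theorem 1).
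- For every horizon, under Assumptions 1–3, a sampling rate polynomial in $n$ achieves any fixed inter-sample risk $\eta$. The degree is $O(\log(2/\eta))$, and no constant of the certificate enters (Theorem 2).
- For the cube, every $\mathcal LT>\pi/2$ and a large enough speed bound, this order of the degree is optimal. The obstruction lies in the data, so it also limits tightened methods (Theorem 3).

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\log$ for the natural logarithm, and $B\models\psi$ when $B$ satisfies a condition $\psi$. When two arguments are compared, $\Delta$ denotes the difference between the corresponding values of a quantity.

## II. Safety and Barrier Certificates

Consider $\dot x=f(x)$ in $\mathbb R^n$, $n\ge2$, with flow $\Phi_t$ and horizon $T$.

**Assumption 1 (Dynamics).** The field $f$ belongs to the class $\mathcal F_n$ of $\mathcal L$-Lipschitz fields with $|f|\le\mathcal M$. We put $a=\mathcal LT>0$.

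The initial state has law $\mathbb P$ on a bounded set $X_I$, which is disjoint from a closed unsafe set $X_U$. A trajectory is recorded at instants $0=t_0<\dots<t_M=T$ with largest gap $\bar t$, giving $\tilde\xi=\{x(t_k)\}_{k=0}^M$.

**Definition 1 (Inter-Sample Risk).** Let
$$R(f)=\mathbb P\{x:\exists t\in[0,T],\ \Phi_t(x)\in X_U\},\qquad \tilde R(f)=\mathbb P\{x:\exists k,\ \Phi_{t_k}(x)\in X_U\}.$$
The inter-sample risk is $G(f)=R(f)-\tilde R(f)$.

For a continuous function $B$, put $B_I=\sup_{X_I}B$ and $B_U=\inf_{X_U}B$. As in [5], the condition $\psi^s$ requires $B\le0$ on $X_I$ and $B>0$ on $X_U$. The condition $\psi^\Delta_d(\tilde\xi)$ requires
$$\max_{1\le k\le M}\frac{B(x(t_k))-B(x(t_{k-1}))}{t_k-t_{k-1}}<\frac{B_U-B_I}{T}-d. \tag{1}$$
The continuous-time guarantee of [5] uses a tightening $d>0$. With $d=0$, the guarantee of [3], recalled as [5, Theorem 1], has the following form. From $N$ independent discretised trajectories one obtains a certificate $B_N$ and a level $\varepsilon_N$ such that
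$$\mathbb P^N\big\{\mathbb P\{B_N\not\models\psi^s\wedge\psi_0^\Delta(\tilde\xi)\}\le\varepsilon_N\big\}\ge1-\beta. \tag{2}$$

**Proposition 1 (Untightened Certificates).** Any procedure satisfying (2) also satisfies
$$\mathbb P^N\{R(f)\le\varepsilon_N+G(f)\}\ge1-\beta.$$

*Proof.* Suppose that $B\models\psi^s\wedge\psi^\Delta_0(\tilde\xi)$. Summing (1) gives $B(x(t_k))<B_I+(t_k/T)(B_U-B_I)\le B_U$ for $k\ge1$. Hence no recorded state lies in $X_U$, and $\tilde R(f)$ is at most the inner probability in (2). ∎

**Remark 1.** Proposition 1 concerns safety itself. Unlike [5, Theorem 2], it does not assert that the derivative condition on $B$ holds between samples. Our bounds on $G$ also use regularity of $\mathbb P$, which [5] does not need.

## III. Guarantees without Tightening

The difference $z(t)$ of two distinct solutions satisfies $|\dot z|\le\mathcal L|z|$. For $s\ge0$, it follows that
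$$e^{-\mathcal Ls}\le\frac{|z(t+s)|}{|z(t)|}\le e^{\mathcal Ls},\qquad \frac{|z(t+s)-z(t)|}{|z(t)|}\le e^{\mathcal Ls}-1,\qquad \angle(z(t+s),z(t))\le\mathcal Ls. \tag{3}$$
The last bound holds because $z/|z|$ moves at speed at most $\mathcal L$.

### A. Short Horizons

**Theorem 1 (Below a Quarter Turn).** Consider Assumption 1 with $a<\pi/2$, and let $X_U=\{x:\langle\theta,x\rangle\ge c_U\}$ with $|\theta|=1$. Then
$$G(f)\le\sup_A|\mathbb P(A+s\theta)-\mathbb P(A)|,\qquad s=\frac{e^a\mathcal L\mathcal M\,\bar t^{\,2}}{8\cos a},$$
where $A$ ranges over Borel sets. If $\mathbb P$ is uniform on $[0,1]^n$ and $\theta=e_1$, then $G(f)\le s$.

*Proof.* The derivative of $t\mapsto\langle\theta,\Phi_t(x)\rangle$ is $\mathcal L\mathcal M$-Lipschitz. By linear interpolation,
$$\max_{t\le T}\langle\theta,\Phi_t(x)\rangle\le\max_k\langle\theta,\Phi_{t_k}(x)\rangle+\mathcal L\mathcal M\bar t^{\,2}/8. \tag{4}$$
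By (3), for all $t\le T$,
$$\langle\theta,\Phi_t(x+s\theta)-\Phi_t(x)\rangle\ge se^{-a}\cos a=\mathcal L\mathcal M\bar t^{\,2}/8.$$
Thus, if the trajectory from $x$ is unsafe, the one from $x+s\theta$ is unsafe at a sampling instant. Taking $A$ to be the set of initial states of unsafe trajectories proves the claim. ∎

For example, take the cube with $\theta=e_1$, $\mathcal L=T=1$, $\mathcal M=5$ and $\bar t=0.01$. Omitting the tightening then adds less than $3.2\times10^{-4}$ to $\varepsilon_N$, in every dimension.

### B. Extension to Arbitrary Horizons

After a quarter turn, a displacement along $\theta$ need no longer point towards the unsafe set. The useful direction depends on the initial state, and for a Lipschitz field it may vary at every spatial scale. We handle this under two further assumptions.

**Assumption 2 (Stability under Translation).** There is $r_P>0$ such that $|\mathbb P(A+v)-\mathbb P(A)|\le|v|/r_P$ for all Borel sets $A$ and vectors $v$.

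The uniform law on $[0,1]^n$ admits $r_P=n^{-1/2}$. The uniform law on a convex body containing a ball of radius $\varrho$ admits $r_P=\varrho/n$.

**Assumption 3 (Cone Condition).** We have $X_U=\{h\ge0\}$ for a 1-Lipschitz function $h$. There are $\gamma\in(0,1]$ and $r_U\in(0,\infty]$ such that each $y$ with $|h(y)|\le r_U$ has a unit vector $\theta$ satisfying
$$h(z+s\theta)\ge h(z)+\gamma s\qquad\text{whenever }|z-y|\le r_U,\ 0\le s\le r_U.$$

Half-spaces admit $\gamma=1$ and $r_U=\infty$. A convex body lying between concentric balls of radii $\varrho\le D$ admits $\gamma=\varrho/(2D)$ and $r_U=\varrho/8$. There $h$ is the signed distance, which is concave, and $\theta$ points to the centre.

**Theorem 2 (Arbitrary Horizons).** Consider Assumptions 1–3, and put $H(x)=\max_{t\le T}h(\Phi_t(x))$ and $J=1+\mathcal MT/r_U$. There is a constant $C$, depending only on $a$ and $\gamma$, such that for every $\eta\in(0,1)$,
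$$\mathbb P\{|H|\le\delta\}\le\eta,\qquad\text{where }\ \delta=\min\{r_P,r_U\}\,n^{-C\log(2J/\eta)}.$$
In particular, $G(f)\le\eta$ whenever $\mathcal M\bar t\le\delta$.

The proof is in Appendix I. It finds a displacement that pushes a trajectory towards $X_U$, using a number of forward runs of the flow that does not depend on $n$. It then finds a polynomially small scale at which the outcomes of all these runs are nearly locally constant.

The first step adapts the classical method of continuity. The second uses the pigeonhole over scales from quantitative differentiation [12], and a square-function estimate of the type in [13].

**Remark 2.** The constant $C$ obtained in this way is doubly exponential in $a$. Theorem 2 therefore describes a scaling law and is not a practical design rule. One more derivative gives an explicit bound.

**Proposition 2 (Smoother Dynamics).** Consider Assumption 1, and let $X_U$ be a half-space. Suppose that the Jacobian of $f$ is $\mathcal L'$-Lipschitz in operator norm, with $\mathcal L'>0$, and that $\mathbb P$ has a density $\rho$ of finite total variation $\|\nabla\rho\|_1$. Then
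$$G(f)\le\lceil2a\rceil e^a\mathcal L\mathcal M\,\bar t^{\,2}\big(\|\nabla\rho\|_1+2\mathcal L'Te^{3a}\sqrt n\big).$$

The proof is in Appendix II.

## IV. Limits of Time-Discretised Data

We now show that the threshold in Theorem 1 and the form of the exponent in Theorem 2 cannot be improved. Throughout this section,
$$X_I=[0,1]^n,\qquad \mathbb P\text{ is uniform},\qquad X_U=\{x:x_1\ge3\}. \tag{5}$$

**Theorem 3 (Beyond a Quarter Turn).** Consider (5) with $a>\pi/2$. There are $\kappa=\kappa(a)\in(0,1)$ and $\mathcal M_0=\mathcal M_0(\mathcal L,T)$ such that the following holds when $\mathcal M\ge\mathcal M_0$. Fix an integer $k\ge1$ and $\alpha<k/4$. For all large $n$, all $N\ge1$ and all sampling instants with $NM\le n^\alpha$, there are $f,g\in\mathcal F_n$ such that:

1. $R(g)-R(f)\ge\kappa^{k-1}-o(1)$;
2. from the same $N$ independent initial states, $f$ and $g$ produce identical discretised trajectories with probability $1-o(1)$;
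3. $G(g)\ge\kappa^{k-1}-o(1)$.

The $o(1)$ terms vanish as $n\to\infty$, uniformly in $N$ and the instants.

The proof is in Appendix III, and rests on the following idea. A normalised sum of sawtooth functions of many coordinates is almost deterministic, yet it can be steered like an ordinary coordinate over a range much larger than its spread. A quarter turn exchanges this sum with $x_1$, which removes almost all the randomness from $x_1$. With $k$ such sums, $k$ digits of $x_1$ in a base close to $\sqrt n$ are removed during the same quarter turn.

The mechanism resembles erasure into a heat bath [14]. A related loss of a direction occurs for Lipschitz isomorphisms of Hilbert space, whose Gâteaux derivative at a point need not be onto [15].

Let $M^\star(n,\eta)$ be the least $M$ for which some choice of sampling instants gives $G(f)\le\eta$ for all $f\in\mathcal F_n$.

**Corollary 1 (Sampling Threshold).** Consider (5), with $\mathcal L$, $T$ and $\mathcal M$ fixed.

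1. If $a<\pi/2$, then $M^\star(n,\eta)\le\big\lceil T\sqrt{e^a\mathcal L\mathcal M/(8\eta\cos a)}\,\big\rceil$ for all $n$ and $\eta$.
2. If $a>\pi/2$ and $\mathcal M\ge\mathcal M_0$, there are $c_1,c_2>0$, depending only on $a$, such that for each $\eta\in(0,1/2]$ and all sufficiently large $n$,
$$n^{c_1\log(1/\eta)}\le M^\star(n,\eta)\le n^{c_2\log(1/\eta)}.$$

*Proof.* The upper bounds follow from Theorems 1 and 2 with equally spaced instants, using $J=\gamma=1$ and $r_P=n^{-1/2}$. For the lower bound, take $k=\lceil\log(1/\eta)/\log(1/\kappa)\rceil$, so that $\kappa^{k-1}>\eta$. Then apply Theorem 3 with $\alpha=k/5$. ∎

**Remark 3.** Take $k=1$ in Theorem 3, so that $NM\le n^\alpha$ with $\alpha<1/4$. Then $R(f)\to0$ and $R(g)\to1$, which has two consequences.

- With $\delta$ as in Appendix III, the function $B(x)=\max\{0,1+(x_1-3)/\delta\}^2$ satisfies $\psi^s\wedge\psi_0^\Delta$ under $g$ with probability $1-o(1)$. Yet nearly all trajectories of $g$ are unsafe.
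- Consider any procedure, tightened or not, that bounds $R$ from the discretised trajectories with confidence $1-\beta$ throughout $\mathcal F_n$. On data from $f$, it must return a bound of at least $R(g)=1-o(1)$ with probability at least $1-\beta-o(1)$. Yet nearly all trajectories of $f$ are safe.

## V. Conclusion

Under Assumptions 1–3, a random initial state can replace the tightening of a barrier certificate, at the price of an additive term in the risk. For problem (5) with a large speed bound, the required number of sampling instants is bounded in $n$ when $\mathcal LT<\pi/2$, and is $n^{\Theta(\log(1/\eta))}$ for large $n$ when $\mathcal LT>\pi/2$. We have not treated the case $\mathcal LT=\pi/2$, and the growth of the exponent with the horizon remains open.

## Appendix I. Proof of Theorem 2

The constants $m,K,c,\Gamma,\nu,p$ below depend only on $a$ and $\gamma$. All cubes are axis-parallel.

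### A. Inverting the Flow by Forward Runs

**Lemma 1.** Let $m=\lceil5a\rceil$. There are an integer $K$, indices $i_1,\dots,i_K\in\{1,\dots,m\}$ with $i_K=m$, and integers $c_{kl}$, all depending only on $a$ and $\gamma$, with the following property. Let $A_0=\mathrm{id},A_1,\dots,A_m$ be maps of $\mathbb R^n$ that vanish at $0$ and whose increments between any two points satisfy
$$|\Delta A_i-\Delta A_{i-1}|\le\tfrac14|\Delta A_{i-1}|. \tag{6}$$
Then, for every unit vector $\theta$, the recursion
$$y_0=\theta,\qquad v_k=\sum_{l<k}c_{kl}y_l,\qquad y_k=A_{i_k}(v_k) \tag{7}$$
ends with $|y_K-\theta|\le\gamma/8$.

*Proof.* We build procedures $S_i(v,w)$ that return a point $v'$ with $|A_i(v')-A_i(v)-w|\le|w|/4$. Take $S_0(v,w)=v+w$. Given $S_{i-1}$, put $v^0=v$ and
$$w^j=w-A_i(v^j)+A_i(v),\qquad v^{j+1}=S_{i-1}(v^j,w^j).$$
The increment of $A_{i-1}$ from $v^j$ to $v^{j+1}$ is within $|w^j|/4$ of $w^j$. By (6),
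$$|w^{j+1}|\le\big(\tfrac14+\tfrac14\cdot\tfrac54\big)|w^j|=\tfrac9{16}|w^j|.$$
Since $(9/16)^3<1/4$, we may take $S_i(v,w)=v^3$.

Starting from $v=0$, repeat $v\leftarrow S_m(v,\theta-A_m(v))$ a total of $\lceil\log_4(8/\gamma)\rceil$ times, and then evaluate $A_m(v)$. The result is within $\gamma/8$ of $\theta$. The whole computation is a fixed sequence of additions, subtractions and evaluations of the $A_i$, so it has the form (7). ∎

Put $c=\max\{1,\max_k\sum_l|c_{kl}|\}$ and $\Gamma=(ce^a)^K$. Suppose that the $A_i$ are also $e^a$-Lipschitz, and run (7) with errors, so that $\hat y_k=A_{i_k}(\hat v_k)+e_k$. Induction on $k$ gives
$$|A_m(\hat v_K)-\theta|\le\gamma/8+\Gamma\sum_k|e_k|. \tag{8}$$
Likewise, if $|\hat y_l|\le e^a|\hat v_l|$ for $1\le l<k$, then $e^a|\hat v_k|\le\Gamma$.

### B. Difference Quotients across Scales

Fix a cube $Q$ of side $\ell$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $Q$. Choose an integer $\nu\ge2$ so large that $\zeta=13\Gamma^{3/2}/\sqrt\nu$ satisfies $2K\Gamma\zeta\le\gamma/32$. Then $\Gamma/\nu\le\zeta\le1/4$.

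Put $r_j=\ell(\nu n)^{-j}$. Call a field *$j$-simple* if it is constant on each cube of the partition of $Q$ into cubes of side $r_j$. We use the following fact twice:

(F) If $|v|\le\Gamma$ and $j>i$, translation by $r_jv$ moves at most a fraction $\Gamma/\nu$ of a cube of side $r_i$ out of that cube.

Indeed, the fraction is at most $\sqrt n\,\Gamma r_j/r_i$.

**Lemma 2.** Let $F:\mathbb R^n\to\mathbb R^n$ be $e^a$-Lipschitz, let $V$ be $i$-simple with $e^a|V|\le\Gamma$, and put
$$D_j(x)=\frac{F(x+r_jV(x))-F(x)}{r_j}.$$
Among any $\nu$ disjoint finite intervals of integers greater than $i$, there is one on which $\|D_j-D_{j'}\|\le\zeta$ for all $j,j'$.

*Proof.* Let $Q'$ be a partition cube of side $r_i$, on which $V=v$. Put $w=\mathbf 1_{Q'}\partial_vF$ and $w_j(x)=\int_0^1w(x+sr_jv)\,ds$. Both $D_j$ and $w_j$ are bounded by $\Gamma$, and they agree wherever $x$ and $x+r_jv$ lie in $Q'$. By (F), the mean of $|D_j-w_j|^2$ over $Q'$ is at most $4\Gamma^3/\nu$.

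The Fourier transforms satisfy $\hat w_j(\omega)=\mu(r_j\langle v,\omega\rangle)\hat w(\omega)$, where $\mu(t)=\int_0^1e^{\mathrm ist}ds$. We have
$$|\mu(t)-\mathbf 1_{\{|t|\le2\}}|\le\min\{|t|/2,\ 2/|t|\}.$$
Along a geometric sequence of ratio at least $2$, the right side sums to at most $4$, and the indicator changes at most once. Hence $j\mapsto\mu(r_jt)$ has total variation at most $9$, for every $t$.

In each of the $\nu$ intervals, choose a pair $(j,j')$ maximising $\|D_j-D_{j'}\|$. Plancherel's theorem gives
$$\sum_{\text{pairs}}\int_{Q'}|w_j-w_{j'}|^2\le81\,\Gamma^2\operatorname{vol}(Q').$$
Sum over the cubes $Q'$ and take the pair with the smallest total. For that pair,
$$\|D_j-D_{j'}\|\le9\Gamma/\sqrt\nu+4\Gamma^{3/2}/\sqrt\nu\le\zeta.\qquad∎$$

### C. Gaining a Constant Fraction in One Cube

Divide $[0,T]$ into $J'\le(6a/\gamma+2)J$ closed windows of length $\tau$, with $\mathcal L\tau\le\gamma/6$ and $\mathcal M\tau\le r_U/2$. Fix a window $I=[t_*,t_*+\tau]$ and put $u(x)=\max_{t\in I}h(\Phi_t(x))$. This function is $e^a$-Lipschitz.

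Define $b_K=1$ and $b_{k-1}=\nu b_k+2$. Choose an integer $p$ such that, for all $n\ge2$, the number $\Lambda=n^p$ satisfies
$$\Lambda\ge2e^a\sqrt n,\qquad \Lambda>4(\nu n)^{b_0}/\gamma. \tag{9}$$

**Lemma 3.** If $Q$ has side $\ell\le r_U/\Lambda$, then $\{|u|\le\ell/\Lambda\}$ occupies at most $3/4$ of $Q$.

*Proof.* We may assume that this set contains a point $x_0\in Q$. Let $y$ be a point of its trajectory at which $u(x_0)$ is attained. Then $|h(y)|\le r_U$, so Assumption 3 provides a direction $\theta$. For $x\in Q$ and $t\in I$,
$$|\Phi_t(x)-y|\le e^a\sqrt n\,\ell+\mathcal M\tau\le r_U. \tag{10}$$

*Choice of scale.* We construct nested intervals of integers $\mathcal B_0\supset\dots\supset\mathcal B_K$, where $\mathcal B_k$ has $b_k$ elements and least element $j_k$. With them we construct $(j_k+1)$-simple fields $Y_k$. Start from $\mathcal B_0=\{0,\dots,b_0-1\}$ and $Y_0=\theta$.

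At step $k$, the field $V_k=\sum_{l<k}c_{kl}Y_l$ is $(j_{k-1}+1)$-simple, and $e^a|V_k|\le\Gamma$ by the observation after (8). Remove the two least elements of $\mathcal B_{k-1}$ and split the rest into $\nu$ intervals of $b_k$ elements. Apply Lemma 2 with $F=\Phi_{i_kt_*/m}$ and $V=V_k$. Let $\mathcal B_k$ be the resulting interval, and write $D^k_j$ for the difference quotients.

On each partition cube of side $r_{j_k+1}$, let $Y_k$ be the value of $D^k_{j_k}$ at the centre. The field $V_k$ is constant on such a cube. Hence $|Y_k|\le e^a|V_k|$, as the later steps require, and $D^k_{j_k}$ is $2e^a/r_{j_k}$-Lipschitz on the cube. This gives $|Y_k-D^k_{j_k}|\le e^a\sqrt n/(\nu n)\le\zeta$, and so
$$\|Y_k-D^k_j\|\le2\zeta\qquad\text{for all }j\in\mathcal B_k. \tag{11}$$

Let $j=j_K$, $r=r_j$ and $V=V_K$. Then $j$ lies in every $\mathcal B_k$, and $V$ is $(j-1)$-simple.

*The displacement increases $u$.* For $x\in Q$, put
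$$A_i(v)=\frac{\Phi_{it_*/m}(x+rv)-\Phi_{it_*/m}(x)}{r}.$$
These maps are $e^a$-Lipschitz. They satisfy (6) by (3), since $e^{1/5}-1<1/4$. The values $V_k(x)$ and $Y_k(x)$ form a run of (7) with errors $e_k=Y_k(x)-D^k_j(x)$.

By (11), the mean of $\Gamma\sum_k|e_k|$ over $Q$ is at most $\gamma/32$. Markov's inequality and (8) show that, outside a set occupying at most $1/4$ of $Q$,
$$|\Phi_{t_*}(x+rV(x))-\Phi_{t_*}(x)-r\theta|\le\gamma r/4.$$
By (3) and $e^{\gamma/6}-1\le\gamma/5$, the same expression is at most $\gamma r/2$ with any $t\in I$ in place of $t_*$. Assumption 3 and (10) then give
$$u(x+rV(x))\ge u(x)+\gamma r/2. \tag{12}$$

*Counting.* Let $Z=\{x\in Q:|u(x)|<\gamma r/4\}$ and $Z'=\{x\in Q:x+rV(x)\in Z\}$. Measure volumes relative to $Q$. By (12), $\operatorname{vol}(Z\cap Z')\le1/4$.

The map $x\mapsto x+rV(x)$ is a translation on each partition cube of side $r_{j-1}$, so (F) gives $\operatorname{vol}Z'\ge\operatorname{vol}Z-1/4$. Therefore
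$$2\operatorname{vol}Z-\tfrac14\le\operatorname{vol}Z+\operatorname{vol}Z'\le\tfrac54,$$
and $\operatorname{vol}Z\le3/4$. Finally, $\gamma r/4>\ell/\Lambda$ by (9). ∎

### D. Iteration

Suppose that $\ell\le r_U/\Lambda$ and $\delta\le\ell/\Lambda^2$. Split a cube of side $\ell$ into cubes of side $\ell/\Lambda^2$. On any of these that meets $\{|u|\le\delta\}$,
$$|u|\le(1+e^a\sqrt n)\,\ell/\Lambda^2\le\ell/\Lambda.$$
By Lemma 3, at most $3/4$ of the small cubes meet that set.

Now take
$$\ell_0=\frac{\eta\min\{r_P,r_U\}}{\Lambda},\qquad q=\Big\lceil\frac{\log(2J'/\eta)}{\log(4/3)}\Big\rceil.$$
Since $n\ge2$, we have $\eta\ge n^{-\log_2(1/\eta)}$. Hence, for $C=C(a,\gamma)$ large enough, the $\delta$ of the theorem is at most $\ell_0\Lambda^{-2q}$. Repeating the subdivision $q$ times shows that $\{|u|\le\delta\}$ occupies at most a fraction $(3/4)^q$ of any cube of side $\ell_0$.

The set $E=\{|H|\le\delta\}$ lies in the union of these sets over the $J'$ windows. It thus occupies at most a fraction $\eta/2$ of any such cube. For $v$ uniform on $[0,\ell_0]^n$, Assumption 2 and Fubini's theorem give
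$$\mathbb P(E)\le\mathbb E_v\,\mathbb P(E-v)+\sqrt n\,\ell_0/r_P\le\eta/2+\eta/2.$$

If a trajectory is unsafe but none of its recorded states is, then $0\le H\le\mathcal M\bar t$. This proves the last claim of the theorem. ∎

## Appendix II. Proof of Proposition 2

Mollification does not increase total variation and converges in $L^1$, so we may take $\rho$ smooth. Let $h(x)=\langle\theta,x\rangle-c_U$ with $|\theta|=1$. Divide $[0,T]$ into $\lceil2a\rceil$ windows of length at most $1/(2\mathcal L)$, and define $u$ for each window as in Appendix I. By (4), every missed violation starts in one of the sets $E=\{0\le u\le\mathcal L\mathcal M\bar t^{\,2}/8\}$. Fix one window, starting at $t_*$.

Grönwall's inequality shows that $D\Phi_{t_*}$ is $\mathcal L'Te^{2a}$-Lipschitz. Put $r=(2\mathcal L'Te^{3a})^{-1}$. Given $y$, let $v=D\Phi_{t_*}(y)^{-1}\theta$. Then $|v|\le e^a$, and $|D\Phi_{t_*}(x)v-\theta|\le1/2$ on the ball $O_y$ of radius $r$ about $y$.

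If $x$ and $x+sv$ lie in $O_y$, with $s>0$, their difference at time $t_*$ has norm at least $s/2$ and makes an angle of at most $\pi/6$ with $\theta$. By (3),
$$u(x+sv)-u(x)\ge\tfrac s2e^{-1/2}\cos(\pi/3)\ge s/8.$$
Hence $E$ meets each chord of $O_y$ parallel to $v$ in length at most $w=e^a\mathcal L\mathcal M\bar t^{\,2}$.

On a chord of length $l$ we have $\sup\rho\le\int(\rho/l+|\nabla\rho|)$. Also $l\ge2\sqrt{r^2-|x-y|^2}$ at each point $x$ of the chord. Thus
$$\mathbb P(E\cap O_y)\le w\int_{O_y}\Big(|\nabla\rho(x)|+\frac{\rho(x)}{2\sqrt{r^2-|x-y|^2}}\Big)dx.$$
Integrate over $y$ and divide by the volume of the ball. This gives
$$\mathbb P(E)\le w\Big(\|\nabla\rho\|_1+\frac n{2r}\int_0^{\pi/2}\sin^{n-1}t\,dt\Big)\le w\Big(\|\nabla\rho\|_1+\frac{\sqrt n}r\Big),$$
because the Wallis integral is at most $\sqrt{\pi/(2n-2)}$. Summing over the windows completes the proof. ∎

## Appendix III. Proof of Theorem 3

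We use Kirszbraun's theorem [16]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

Rescale time so that $\mathcal L=1$ and $T=a$. Choose $\omega\in(0,1)$ and $T_1<T_2<T_3<T_4<T$ with $\omega T_1>\pi/2$. Choose $\kappa\le1/10$, with $1/\kappa$ an integer, such that
$$\frac{\omega c_\kappa}{1-3\kappa}<1,\qquad\text{where }c_\kappa=\frac{1+5\kappa}{1-5\kappa}. \tag{13}$$
Put $m=\lfloor(n-2)/k\rfloor$ and $\sigma=\lceil\log n\rceil$. Let $b$ be the largest multiple of $1/\kappa$ not exceeding $\sqrt n/\sigma^2$, and put $\delta=\kappa b^{-k}$. Constants in $O(\cdot)$ depend only on $a$.

### A. A Motion that Erases $k$ Digits

Write $s\in[0,1)$ as $s=d_1+\dots+d_k$, where $d_i\in b^{-i}\{0,\dots,b-1\}$ for $i<k$ and $0\le d_k<b^{1-k}$. Let
$$\mathcal K=\{s:\ d_{i+1}+\dots+d_k<\kappa b^{-i}\ \text{ for }1\le i<k\}.$$
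Equivalently, the base-$b$ digits of $s$ in positions $2,\dots,k$ are less than $\kappa b$. Hence $\mathcal K$ has measure $\kappa^{k-1}$.

Let $\Omega$ consist of the points $z=(s,w_1,\dots,w_k)$ with $s\in\mathcal K$ and $|w_i|\le\kappa b^{-i}$. For $\varphi\in[0,\pi/2]$, define $Z(\varphi,z)\in\mathbb R^{1+k}$ by
$$Z_0=s\cos\varphi-w_k\sin\varphi,\qquad Z_i=w_i+d_i\sin\varphi\ \ (0<i<k),\qquad Z_k=w_k\cos\varphi+d_k\sin\varphi.$$
Then $Z(0,z)=z$ and $Z_0(\pi/2,z)=-w_k\in[-\delta,\delta]$. The first two $\varphi$-derivatives of $Z$ have norm at most $2$, and $|\partial_\varphi Z_i|\le2b^{1-i}$ for $i\ge1$.

We claim that, for two points of $\Omega$ and a common $\varphi$,
$$|\Delta\partial_\varphi Z|\le c_\kappa|\Delta Z|. \tag{14}$$
If $d_1,\dots,d_{k-1}$ agree, then $\Delta s=\Delta d_k$. The pair $(\Delta Z_0,\Delta Z_k)$ then rotates at unit rate while the other differences stay constant, so (14) holds.

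Otherwise, let $i<k$ be the first index with $D=|\Delta d_i|>0$. Then $D\ge b^{-i}$, and
$$|\Delta s-\Delta d_i|\le\kappa D,\qquad \sum_{l>i}|\Delta d_l|\le2\kappa D,\qquad |\Delta w_i|,\ |\Delta w_k|\le2\kappa D.$$
Thus $(\Delta Z_0,\Delta Z_i)$ is within $5\kappa D$ of $\Delta d_i(\cos\varphi,\sin\varphi)$. Similarly, $\Delta\partial_\varphi Z$ is within $5\kappa D$ of the vector with entries $\Delta d_i(-\sin\varphi,\cos\varphi)$ in positions $0$ and $i$, and zeros elsewhere. This proves (14).

### B. Making the Motion Autonomous

The coordinate $x_2$ will move at a constant speed $\upsilon\ge1/(T-T_4)$. Put $\tau=(x_2-1)/\upsilon$. Every trajectory from the cube then has $\dot\tau=1$, $\tau(0)\le0$ and $\tau(T)\ge T_4$.

Fix a smooth function $\varphi(\tau)$ with $0\le\varphi'\le\omega$, equal to $0$ for $\tau\le0$ and to $\pi/2$ for $\tau\ge T_1$. For $x_2\in\mathbb R$ and $z\in\Omega$, prescribe
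$$F\big(x_2,Z(\varphi(\tau),z)\big)=\varphi'(\tau)\,\partial_\varphi Z(\varphi(\tau),z). \tag{15}$$
Compare two arguments by first changing $z$ and then $x_2$. By (14) and the derivative bounds,
$$|\Delta F|\le\omega c_\kappa|\Delta Z|+O(1/\upsilon)|\Delta x_2|.$$
Hence $F$ is well defined, with Lipschitz constant at most $\omega c_\kappa+O(1/\upsilon)$.

Extend $F$ to $\mathbb R^{2+k}$ by Kirszbraun's theorem. Project its values onto the box $|F_0|\le2$, $|F_i|\le2b^{1-i}$, which lies in the ball of radius $4$. Then multiply by a fixed smooth cutoff in $\tau$ that decreases from $1$ at $T_1$ to $0$ at $T_2$. These operations preserve (15) and the form of the Lipschitz bound.

### C. Almost Deterministic Coordinates

Form $k$ disjoint blocks $y^1,\dots,y^k\in\mathbb R^m$ from $x_3,\dots,x_n$. Any remaining coordinates stay at rest. For block $i$, put $\ell=b^{-i}/\sigma$ and
$$\operatorname{tri}(t)=\operatorname{dist}(t,2\ell\mathbb Z)-\frac\ell2,\qquad \chi(t)=\min\Big\{1,\frac{\operatorname{dist}(t,\ell\mathbb Z)}{\kappa\ell}\Big\}.$$
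Since $\chi$ vanishes at the corners of $\operatorname{tri}$, the product $\chi\operatorname{tri}'$ is $1/(\kappa\ell)$-Lipschitz. Define
$$W_i(y)=\frac1{\sqrt m}\sum_j\operatorname{tri}(y_j),\qquad q_i(y)=\frac1m\sum_j\chi(y_j),\qquad V_i(y)=\frac{\big(\chi(y_j)\operatorname{tri}'(y_j)\big)_{j\le m}}{\sqrt m\,\max\{q_i(y),1-3\kappa\}}.$$
These functions have three properties.

(a) The function $W_i$ is 1-Lipschitz, and $|V_i|\le1/(1-3\kappa)$. Both $q_i$ and $V_i$ have Lipschitz constant $O(b^i\sigma/\sqrt m)=o(b^{i-1})$.

(b) Since $1/\ell$ is an integer, under the uniform law $\operatorname{tri}$ has mean $0$ and variance $\ell^2/12$, and $\chi$ has mean $1-\kappa$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|W_i(y^i)|\le\kappa b^{-i}\quad\text{and}\quad q_i(y^i)\ge1-2\kappa\qquad\text{for all }i. \tag{16}$$

(c) Suppose that $\dot y^i=\lambda(t)V_i(y^i)$ with $|\lambda|\le2b^{1-i}$, and that (16) holds initially. By (a), $q_i$ changes by $o(1)$ on $[0,T]$, so it stays above $1-3\kappa$ for large $n$. The chain rule then gives $\frac d{dt}W_i(y^i)=\lambda(t)$.

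### D. The Two Systems

Let $\Pi(x)=(x_2,x_1,W_1(y^1),\dots,W_k(y^k))$, which is 1-Lipschitz. Let $p(\tau)$ be $3-2\delta$ times a fixed smooth nondecreasing function, equal to $0$ for $\tau\le T_2$ and to $1$ for $\tau\ge T_3$. Define $f$ by
$$\dot x_1=F_0(\Pi(x))+p'(\tau),\qquad \dot x_2=\upsilon,\qquad \dot y^i=F_i(\Pi(x))\,V_i(y^i).$$

The interval $[T_3,T_4]$ contains $\lfloor(T_4-T_3)/\sqrt\delta\rfloor=n^{k/4-o(1)}$ disjoint open intervals of length $\sqrt\delta$, which we call slots. Fix a smooth function $\vartheta\ge0$ supported in $(0,1)$ with maximum $1$. For the slot starting at $\tau_*$, define $g$ like $f$, with $p$ replaced by
$$p(\tau)+3\delta\,\vartheta\big((\tau-\tau_*)/\sqrt\delta\big).$$
The first two derivatives of this function are $O(1)$.

By (a) and $|F_i|\le2b^{1-i}$, both fields have Lipschitz constant at most
$$\frac{\omega c_\kappa}{1-3\kappa}+O(1/\upsilon)+o(1).$$
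By (13), we can fix $\upsilon$, depending only on $a$, so that this is less than $1$ for large $n$. Both speeds are at most $\upsilon+O(1)$, which defines $\mathcal M_0$.

### E. Their Risks and Their Data

Call an initial state *good* if $x_1\in\mathcal K$ and (16) holds. Good states have probability $\kappa^{k-1}-o(1)$.

For a good state, the point $z=(x_1,W_1,\dots,W_k)$ lies in $\Omega$. By (c), while $\tau\le T_2$, the curve $\Pi(x(t))$ solves the differential equation with field $(\upsilon,F)$. By (15) and uniqueness, it equals $(x_2,Z(\varphi(\tau),z))$. Thus $|x_1|\le2$ while $\tau\le T_2$, and afterwards $x_1=-w_k+p(\tau)$ under $f$. The trajectory of $f$ therefore stays in $\{x_1\le3-\delta\}$, and it has $x_1\ge3-3\delta$ once $\tau\ge T_3$.

For $\tau\ge T_2$, both fields depend on $x_2$ alone. From every initial state in the cube, the trajectory of $g$ is therefore that of $f$ with $3\delta\,\vartheta((\tau-\tau_*)/\sqrt\delta)$ added to $x_1$. Every state that is unsafe for $f$ is unsafe for $g$. Every good state is safe for $f$ and unsafe for $g$. This proves claim 1, for any slot.

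The two discretised trajectories differ only if some $\tau(t_j)$, $1\le j\le M$, lies in the chosen slot. Each $\tau(t_j)$ lies in at most one slot. Averaging over the slots, we find one for which this event has probability at most $Mn^{-k/4+o(1)}$. A union bound over the $N$ trajectories proves claim 2.

Finally, claim 2 gives $\tilde R(g)\le\tilde R(f)+o(1)\le R(f)+o(1)$. Claim 3 then follows from claim 1. ∎
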